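# Tight Space Bounds for Coresets in Dynamic Geometric Data Streams

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A stream of $m$ operations inserts and deletes points of $\{1,\dots,\Delta\}^d$, where $d$ is constant. At any time we want to be able to produce an $\epsilon$-coreset of the current points for $k$-median or $k$-means. Up to polylogarithmic factors, Frahling and Sohler did this for $k$-median in space $k^2\epsilon^{-2d-4}$, and the best later bound is $k\epsilon^{-2}$. We show that for both problems and every $k\ge2$ the right bound, again up to polylogarithmic factors, is

$$k\,\epsilon^{-\beta},\qquad \beta=\max\Big\{\frac{2d}{d+3},\ \frac{2(d-1)}{d+1}\Big\}.$$

The exponent is $1/2$ on the line, $4/5$ in the plane, $1$ in dimension three, and $2-4/(d+1)$ in higher dimensions. Our data structure yields a coreset with signed weights in polynomial time. It yields one with nonnegative weights in time polynomial for constant $k$. The matching lower bound holds for every one-pass algorithm that approximates the costs of all center sets.

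**Keywords:** Streaming Algorithms, Clustering, Coresets, Lower Bounds

## 1. INTRODUCTION

When a large point set changes over time, one would like to cluster it without storing it. Indyk [14] formalized this by *dynamic geometric data streams*. The algorithm reads, once, a sequence of insertions and deletions of grid points. Only absent points are inserted, and only present points are deleted. The sequence does not depend on the random bits of the algorithm.

Frahling and Sohler [8] showed that in this model a small data structure can provide a *coreset*, a weighted set that has nearly the same cost as the input for every choice of $k$ centers. Their main theorem gives space $O((\log\Delta+\log m)^3k^2\log^4\Delta/\epsilon^{2d+4})$ for $k$-median in constant dimension. For $k$-means the exponent is $2d+6$. In this paper we determine the optimal dependence on $k$ and $\epsilon$ in these theorems.

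### 1.1 Related work

Indyk and Price [16] sketched planar $k$-median with $O(k\epsilon^{-2}\log(\Delta^2/k))$ linear measurements. Braverman, Frahling, Lang, Sohler and Yang [4] obtained $k$-median coresets in $k\epsilon^{-2}\,\mathrm{poly}(d\log\Delta)$ space. Their basic construction has signed weights, and a variant has positive weights. Hu, Song, Yang and Zhong [12] gave a $k$-means algorithm whose space is nearly linear in $k$ and polynomial in $d$, $\log\Delta$ and $1/\epsilon$. To our knowledge, no bound with an exponent of $1/\epsilon$ below $2$ has been published for any $d\ge2$.

Backurs et al. [2] proved that constant-factor approximations in the plane need $\Omega(k\log\Delta\log\log(\Delta^2/k))$ bits. The logarithmic factors have been reduced for two passes [6] and for insertion-only streams [6, 21]. Adaptive adversaries are studied in [10].

Offline, Huang et al. [13] showed that 1-median coresets on the line have size about $\epsilon^{-1/2}$, while 2-median coresets may need about $1/\epsilon$ points. The latter is consistent with our result, because our bounds contain powers of $\log\Delta$.

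The exponent $2d/(d+3)$ is known from the approximation of zonoids by zonotopes [3, 19]. It also appears in sketches of the hinge loss for static inputs and insertion-only streams [1, 18]. Those sketches treat the places where the loss is linear exactly and use sampling near its kink.

### 1.2 Our Contribution

Figure 1 compares the space bounds. Theorems 1 and 2 give the upper bounds and Theorem 3 gives the lower bound.

| | $d=2$ | $d=3$ | $d\ge4$ |
|---|---|---|---|
| $k$-median [8] | $k^2\epsilon^{-8}$ | $k^2\epsilon^{-10}$ | $k^2\epsilon^{-2d-4}$ |
| $k$-median [4] | $k\epsilon^{-2}$ | $k\epsilon^{-2}$ | $k\epsilon^{-2}$ |
| $k$-means [12] | $k\,\mathrm{poly}(1/\epsilon)$ | $k\,\mathrm{poly}(1/\epsilon)$ | $k\,\mathrm{poly}(1/\epsilon)$ |
| Both problems, upper and lower bound (this paper) | $k\epsilon^{-4/5}$ | $k\epsilon^{-1}$ | $k\epsilon^{-2+4/(d+1)}$ |

*Figure 1: Space in dynamic streams, without polylogarithmic factors.*

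We use the tree of heavy cells from [8], a telescoping sum over grids as in [4], and hash buckets that store samples of light cells as in [12]. We estimate inner products by removing the large entries of a vector and sketching the rest, as in [9].

The new step is to telescope multilinear interpolants of the distance to the centers. This function has no convex kinks away from the centers. Hence, when a cell is divided into $T^d$ subcells, the total interpolation error is that of only about $T^{d-1}$ subcells. We exploit this with linear sketches on coarse grids, and use sampling on fine grids.

For the lower bound we delete everything except a thin random slab and a sparse random background. The background prevents the algorithm from concentrating its memory on the slab.

The smaller space has two costs in time. An update takes about $\epsilon^{-\beta}$ steps. Our procedure for making the weights nonnegative is exponential in $k$ and needs temporary memory beyond the data structure.

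## 2. PRELIMINARIES

We translate the grid to $\{0,\dots,\Delta-1\}^d$ and assume that $\Delta\ge2$ is a power of two. Let $P$ be the current point set and $n=|P|$. A *center set* is a nonempty $C\subset\mathbb R^d$ with $|C|\le k$. Put $cost(P,C)=\sum_{p\in P}d(p,C)^z$, where $z=1$ for $k$-median and $z=2$ for $k$-means. For a weighted set each summand is multiplied by its weight. $Opt$ is the minimum of $cost(P,C)$.

**DEFINITION 2.1.** *A finite set $S$ with real weights is a* signed $\epsilon$-coreset *if $|cost(S,C)-cost(P,C)|\le\epsilon\cdot cost(P,C)$ for every center set $C$. It is an* $\epsilon$-coreset *[11] if in addition its weights are nonnegative.*

Let $\epsilon,\delta\le1/2$, where $\delta$ is the allowed failure probability, and let $L=\lceil\log(k\Delta/(\epsilon\delta))\rceil$. Constants may depend on $d$. The notation $\tilde O$ hides a power of $L$ whose exponent does not depend on $d$. *With high probability* means with probability $1-2^{-cL}$ for a constant $c$ of our choice, so union bounds over $2^{O(L)}$ events are allowed.

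For a vector $y$, let $\mathrm{tail}_s(y)$ be its $\ell_1$-norm after removing its $s$ entries of largest absolute value.

**LEMMA 2.2.** *Let $y$ have $2^{O(L)}$ entries of $O(L)$ bits each. The following linear sketches of $y$ have update time $\tilde O(1)$ and succeed with high probability.*

*(a) [5, 17] A* recovery sketch of sparsity $s$ *uses $\tilde O(s)$ bits. In time $\tilde O(s)$ it returns an $O(s)$-sparse $\tilde y$ with $\|y-\tilde y\|_2=O(\mathrm{tail}_s(y)/\sqrt s)$ and $\|y-\tilde y\|_1=O(\mathrm{tail}_s(y))$.*

*(b) [15] A* norm sketch *uses $\tilde O(1)$ bits and returns a number between $\|y\|_1$ and $2\|y\|_1$.*

For (a), the heavy hitters algorithm of [17] lists $O(s)$ entries that include all those above $\mathrm{tail}_s(y)/s$, and [5] estimates the listed entries up to that amount. In particular, $s$-sparse vectors are recovered exactly.

For a random variable $X$ write $\|X\|_{(q)}=(\mathbf E|X|^q)^{1/q}$. We use the inequalities of Khintchine and Bernstein in the following form (see [20]).

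**LEMMA 2.3.** *Let $q\ge1$.*

*(a) If $x$ is a uniform sign vector, then $\|\langle x,g\rangle\|_{(q)}=O(\sqrt q\,\|g\|_2)$ and $\mathbf E|\langle x,g\rangle|=\Omega(\|g\|_2)$.*

*(b) A sum $X$ of $s$ independent centered variables, each with $\|\cdot\|_{(j)}\le Kj$ for all $j\ge1$, has $\|X\|_{(q)}=O(K(\sqrt{qs}+q))$.*

*(c) A sum $X$ of independent centered variables bounded by $K$ has $\|X\|_{(q)}=O(\sqrt{q\,\mathbf{Var}X}+Kq)$.*

Our $t$-wise independent hash functions are random polynomials over a finite field. They occupy $O(tL)$ bits and can be evaluated at $t$ points in time $\tilde O(t)$.

## 3. CORESETS FOR $k$-MEDIAN

In this section $z=1$. We keep the letter $z$ because only Lemma 3.4 depends on its value.

A *cell of side $R$*, for $R\in\{1,2,4,\dots,\Delta\}$, is a cube $R\cdot(a+[0,1)^d)\subseteq[0,\Delta)^d$ with $a\in\mathbb Z^d$. We consider quadtrees with root $[0,\Delta)^d$ in which the root is an inner node and every inner node has all its $2^d$ children. For now, suppose that we are given a tree of the following kind.

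**DEFINITION 3.1.** *Let $1/2\le k\lambda=O(Opt)$. A quadtree is a* $\lambda$-tree *if*

- *(T1) it has $O(k)$ nodes of each side,*
- *(T2) every inner node of side $R$ contains $\Omega(\lambda/R^z)$ points of $P$, and*
- *(T3) every leaf of side $R\ge2$ contains at most $\lambda/R^z$ points of $P$.*

Let $s=\lceil c_1(L^3/\epsilon)^\beta\rceil$ for a large constant $c_1$. Let $T_0$ and $T_1$ be $s^{1/d}$ and $s^{1/(d-1)}$, rounded down to powers of two. For $d=1$ we use $s^2$ in place of $s^{1/(d-1)}$. Every $T\in[T_0,T_1]$ satisfies

$$\frac{T^{(d-3)/2}}{s}=O(s^{-1/\beta}),\qquad \frac1{T_1\sqrt s}=O(s^{-1/\beta}),\qquad T^{d-1}\le s. \tag{1}$$

The first bound is checked at the two endpoints, which give the two terms in $\beta$. We assume $T_0<\Delta$, since otherwise $s$ bits suffice to store $P$.

For a cell $Q$ of side $r$, a corner $v$ of $Q$ and a point $p$ in the closure of $Q$, put $\phi_{Q,v}(p)=\prod_j(1-|p_j-v_j|/r)$. These numbers are nonnegative and sum to $1$ over $v$. The interpolant $I_rf(p)=\sum_v\phi_{Q,v}(p)f(v)$ of a function $f$ is continuous and multilinear on each cell of side $r$. On $P$ we have $I_1f=f$, and we put $I_rf=f$ for $r<1$.

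For a node $W$ of side at least $2r$ we define two vectors, indexed by the pairs $(Q,v)$ with $Q$ of side $r$:

$$x^r_{Q,v}=\sum_{p\in P\cap Q}\phi_{Q,v}(p),\qquad g^{W,r}_{Q,v}=\begin{cases}f(v)-I_{2r}f(v)&\text{if }Q\subseteq W,\\0&\text{otherwise.}\end{cases}$$

Since $I_rI_{2r}f=I_{2r}f$, we have $\langle g^{W,r},x^r\rangle=\sum_{p\in P\cap W}(I_rf-I_{2r}f)(p)$.

Every node $W$ of side $R$ other than the root has the following *terms*.

- It has the *grid term* $\langle g^{W,R/T},x^{R/T}\rangle$ for $T=T_0$. If $W$ is a leaf, it also has this term for $T=2T_0,4T_0,\dots,T_1$. Values $T>R$ are omitted.
- If $W$ is a leaf and $R>T_1$, it has the *sample term* $\sum_{p\in P\cap W}(f-I_{R/T_1}f)(p)$.

**CLAIM 3.2.** *$\sum_{p\in P}f(p)$ equals $\sum_{p\in P}I_{\Delta/T_0}f(p)$ plus the sum of all terms.*

**Proof:** Let $p$ lie in a leaf of side $R$. The grid terms count $(I_rf-I_{2r}f)(p)$ exactly once for each $r$ from $\max(1,R/T_1)$ to $\Delta/(2T_0)$. These differences telescope. The remainder $(f-I_{R/T_1}f)(p)$ is zero or belongs to the sample term. $\square$

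We now show that the vectors $g^{W,r}$ are small. Let $D_jf(v)=f(v+re_j)-2f(v)+f(v-re_j)$. Sums over $(j,v)$ range over the directions $j$ and the points $v\in r\mathbb Z^d$ for which all three arguments lie in the closure of $W$.

**CLAIM 3.3.** *If $W$ has side $Tr$ and $f$ is $\ell$-Lipschitz on its closure, then*
$$\|g^{W,r}\|_1=O\Big(T^{d-1}r\ell+\sum_{j,v}\max\{D_jf(v),0\}\Big).$$

**Proof:** Let $A_j=1+D_j/2$ be the operator that averages the two neighbors in direction $j$. Then $I_{2r}f(v)=(\prod_jA_j)f(v)$, where $j$ ranges over the coordinates in which $v$ is an odd multiple of $r$. The identity $\prod_jA_j-1=\frac12\sum_j(\prod_{i<j}A_i)D_j$ bounds $|f(v)-I_{2r}f(v)|$ by the second differences at $v$ and its neighbors. Hence $\|g^{W,r}\|_1=O(\sum_{j,v}|D_jf(v)|)$.

On each of the $O(T^{d-1})$ grid lines in direction $j$, the values $D_jf(v)$ telescope to a sum of absolute value at most $2r\ell$. So their negative parts exceed their positive parts by at most $2r\ell$ in total. $\square$

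**LEMMA 3.4.** *Let $C$ be a center set and $f=d(\cdot,C)^z$. There are numbers $\omega_W\ge1$ for the nodes other than the root such that, for every side $R$:*

*(a) $\lambda\sum_{W\text{ of side }R}\omega_W^2=O(cost(P,C))$;*

*(b) $f$ is $O(\omega_WR^{z-1})$-Lipschitz on the closure of each such $W$;*

*(c) $\|g^{W,R/T}\|_1=O(\omega_WR^zT^{d-2})$ for powers of two $2\le T\le R$. If $d=z=1$, this holds with $\omega_W^2$ in place of $\omega_W$.*

**Proof:** Let $k_W$ be the number of centers within distance $R$ of $W$, and put $\omega=\omega_W=\sqrt{1+k_W}$. Each center is counted for $O(1)$ cells of side $R$. So (a) follows from (T1) and $k\lambda=O(Opt)$. Part (b) holds since $f$ is $1$-Lipschitz.

For (c), let $r=R/T$ and let $c$ be a center nearest to $v$, at distance $a$. Then
$$D_jf(v)\le|v+re_j-c|+|v-re_j-c|-2a\le2\sqrt{a^2+r^2}-2a\le\min\{2r,r^2/a\}.$$

Let $d\ge2$. By Claim 3.3 it suffices to show that these bounds sum to $O(\omega rT^{d-1})$. This is clear if $\omega>T$, so let $\omega\le T$. The points $v$ with $a\ge R/\omega$ contribute $O(T^dr^2\omega/R)=O(\omega rT^{d-1})$. Every other point is within distance $R/\omega$ of one of the $k_W$ centers. Summing over shells of width $r$, each of these centers accounts for $O(r(T/\omega)^{d-1})$. Since $k_W\le\omega^2$, the total is again $O(\omega rT^{d-1})$.

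If $d=1$, then $D_1f(v)>0$ requires $a<r$. So the positive parts sum to $O(rk_W)$. $\square$

By (b) we have $\|g^{W,R/T}\|_\infty=O(\omega_WR^z/T)$. Unless $d=z=1$, combining this with (c) gives

$$\|g^{W,R/T}\|_2=O(\omega_WR^zT^{(d-3)/2}). \tag{2}$$

### 3.1 Coresets in data streams

The data structure has three parts. All of its components use independent random bits.

1. The vector $x^{\Delta/T_0}$, which has $O(s)$ entries, is stored exactly.
2. For each side $R$, let $n^R$ be the vector of the numbers of points in the cells of side $R$. We keep a recovery sketch of sparsity $3^dk$ and a norm sketch of $n^R$.
3. For each side $R$ we keep $O(L)$ tables. Each table maps the cells of side $R$ to $O(k)$ *buckets* by a pairwise independent hash function.

Let $B$ be the set of points of $P$ in the cells of one bucket. The bucket stores the following.

- The number $|B|$, as in a Count-Min sketch [7].
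- For each power of two $T$ with $T_0\le T\le\min(T_1,R)$, two sketches of the vector $y$ that is defined like $x^{R/T}$ but from $B$. The first is a recovery sketch of sparsity $2^ds$. The second is $Gy$, where $G$ has $s$ rows and its entries are $2s$-wise independent uniform signs.
- For each rate $\alpha\in\{1,1/2,\dots,2^{-O(L)}\}$, a recovery sketch of sparsity $20s$ for the indicator vector of a sample of $B$. Points are sampled with probability $\alpha$ by a $20s$-wise independent hash function.

Everything stored is linear in the indicator vector of $P$, so a deletion just undoes an insertion. Including the hash functions, the structure has $\tilde O(ks)$ bits. An update touches one bucket per table and $2^d$ entries of each of its vectors $y$, and takes time $\tilde O(s)$.

**LEMMA 3.5.** *With high probability we can either recover $P$, which then has $O(k)$ points, or compute a number $\lambda$ and a $\lambda$-tree. In the second case we also find, for each node $W$ of side $R<\Delta$, a bucket that contains $W$, no other node, and at most $\lambda/R^z$ points outside $W$.*

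**Proof:** At most $3^dk$ cells of side $R$ are at distance less than $R$ from an optimal center. Hence $\mathrm{tail}_{3^dk}(n^R)\le Opt/R^z$. We recover $\tilde n^R$ and subtract it inside the norm sketch. This gives a number $E_R$ with $\|n^R-\tilde n^R\|_1\le E_R=O(Opt/R^z)$.

If $E_1<1/2$, rounding $\tilde n^1$ gives $P$. Otherwise let $\lambda=\max_RR^zE_R/k$, so that $1/2\le k\lambda=O(Opt)$.

At most $k\lambda/R^z$ points lie outside the $O(k)$ cells in the support of $\tilde n^R$. Call a cell of side $R$ *dense* if it is the root or contains at least $\lambda/(2R^z)$ points. There are $O(k)$ dense cells of each side. Call a cell *special* if it is in the support of $\tilde n^R$ or has a dense parent. There are $O(k)$ special cells of each side, and they do not depend on the tables.

Fix a cell $Q$ and a table with sufficiently many buckets. By the union bound and Markov's inequality, with probability at least $1/2$ the bucket of $Q$ contains no other special cell and at most $\lambda/(2R^z)$ points outside $Q$. With high probability every cell has such a bucket in some table.

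We split the root. Recursively, we split a node of side $R\ge2$ if all its buckets contain at least $\lambda/R^z$ points. This gives (T3). All inner nodes are dense, which gives (T1), and (T2) for nodes other than the root. For the root, (T2) follows from $\lambda=O(Opt)=O(n\Delta^z)$.

All nodes other than the root are special. So for $W$ we may take a bucket of smallest count among those that contain $W$ and no other node. $\square$

### 3.2 The signed coreset

We estimate the terms of $W$ from its bucket. For a grid term we recover $\tilde y$, put
$$\hat y=\tilde y+\tfrac1sG^{\mathsf T}(Gy-G\tilde y),$$
and use $\langle g^{W,R/T},\hat y\rangle$. For a sample term we take the smallest available rate $\alpha\ge\min\{1,sR^z/\lambda\}$ and recover the sample. We then sum $(f-I_{R/T_1}f)(p)/\alpha$ over its points in $W$. The first sum in Claim 3.2 is known exactly.

The resulting estimate of $\sum_pf(p)$ is a linear combination of values of $f$ at points of $[0,\Delta]^d$. Its coefficients do not depend on $f$, so it defines a set $S$ with signed weights. Taking $f\equiv1$ shows that the total weight is $n$.

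The set $S$ has $\tilde O(ks^2)$ points, because $T_1^d\le s^2$. The entries of $\hat y$ can be computed one at a time. Hence $S$ can be listed, with repetitions, in polynomial time and space $\tilde O(ks)$.

We now condition on the outcome of Lemma 3.5 and on correctly recovered vectors $\tilde y$. The matrices $G$ and the sampling functions remain random. For a center set $C$ let
$$\sigma_W=c_2\sqrt L\;\omega_W\,\lambda\,s^{-1/\beta},$$
where $c_2$ is a large constant.

**CLAIM 3.6.** *There is an event $\mathcal G$ of high probability, not depending on $C$, with the following property. Let $X$ be the error in the estimate of a term of $W$ for $f=d(\cdot,C)^z$, where a sample term is evaluated on the true sample. Then $\|X\|_{(q)}\le\sigma_W\sqrt q$ for even $q\le s$, and $|X|\le\sigma_W\sqrt s$ on $\mathcal G$. For grid terms with $d=z=1$ we have instead $|X|\le\omega_W\sigma_W$ on $\mathcal G$. On $\mathcal G$ all samples that we use are recovered.*

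**Proof:** Consider a grid term, and write $g=g^{W,R/T}$ and $e=y-\tilde y$. If $T=T_0$, at most $2^ds$ entries of $y$ belong to $W$, and the others sum to at most $\lambda/R^z$. If $T>T_0$, then $W$ is a leaf and $\|y\|_1\le2\lambda/R^z$. In both cases $\|e\|_2=O(\lambda/(R^z\sqrt s))$.

If $G_j$ denotes row $j$ of $G$, then
$$X=\frac1s\sum_{j=1}^s\big(\langle G_j,g\rangle\langle G_j,e\rangle-\langle g,e\rangle\big).$$
For even $q\le s$, the moment $\mathbf EX^q$ is the same as for fully independent signs. By Cauchy–Schwarz and Lemma 2.3(a), the summands satisfy Lemma 2.3(b) with $K=O(\|g\|_2\|e\|_2)$. Therefore
$$\|X\|_{(q)}=O\Big(\sqrt q\,\|g\|_2\,\frac{\lambda}{R^zs}\Big). \tag{3}$$
By (1) and (2) this is at most $\sigma_W\sqrt q$.

Next apply (3) with unit vectors in place of $g$ and with $q=\Theta(L)\le s$. By Markov's inequality, with high probability $\|\hat y-y\|_\infty=O(\sqrt L\,\lambda/(R^zs))$. We include this in $\mathcal G$. Lemma 3.4(c) then gives $|X|=O(\sqrt L\,\omega_W\lambda T^{d-2}/s)$. Since $T^{d-2}\le T^{(d-3)/2}\sqrt s$, this is at most $\sigma_W\sqrt s$. For $d=z=1$ the same step gives $|X|=O(\sqrt L\,\omega_W^2\lambda/(Ts))\le\omega_W\sigma_W$.

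Now consider a sample term. The bucket contains at most $2\lambda/R^z$ points, so the expected sample size is at most $4s$. The size reaches $20s$ with probability at most $(4s)^{20s}/(20s)!\le2^{-s}$. We include in $\mathcal G$ that it is smaller and that the sample is recovered.

If $\alpha=1$, then $X=0$. Otherwise $1/\alpha\le\lambda/(sR^z)$. By Lemma 3.4(b), each point then contributes at most $K=O(\omega_W\lambda/(T_1s))$ in absolute value to $X$, and $\mathbf{Var}X=O(sK^2)$. The moments of even order $q\le s$ are those of independent sampling, so Lemma 2.3(c) gives $\|X\|_{(q)}=O(K\sqrt{qs})$. On $\mathcal G$ we have $|X|=O(Ks)$. Both assertions follow from (1). $\square$

**LEMMA 3.7.** *With high probability $S$ is a signed $O(\epsilon)$-coreset.*

**Proof:** Fix $C$. Group the grid terms by the pair $(R,T)$ and the sample terms by $R$. This gives $O(L^2)$ classes. A class has $O(k)$ terms, which come from different nodes and hence from different buckets. So their errors $X_W$ are independent.

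Let $U_W=\min\{X_W^2/\sigma_W^2,s\}$. Then $\mathbf EU_W^j\le(2j)^j$ for all $j\ge1$. This follows from Claim 3.6 if $2j\le s$, and from $U_W\le s$ otherwise. Hence
$$\mathbf E\exp(U_W/12)\le\sum_{j\ge0}(\mathrm e/6)^j\le2.$$
By independence and Markov's inequality, $\sum_WU_W=O(kL)$ with probability $1-2^{-ckL}$, for a constant $c$ of our choice. If $\mathcal G$ also holds, Cauchy–Schwarz and Lemma 3.4(a) give
$$\sum_W|X_W|\le\Big(\sum_W\sigma_W^2\cdot\sum_WU_W\Big)^{1/2}=O\Big(Ls^{-1/\beta}\sqrt{k\lambda\cdot cost(P,C)}\Big)=O\big(Ls^{-1/\beta}cost(P,C)\big).$$
For grid terms with $d=z=1$, the final bound follows directly from $|X_W|\le\omega_W\sigma_W$ and Lemma 3.4(a). Summing over the classes, the error is $O(L^3s^{-1/\beta})\,cost(P,C)=O(\epsilon)\,cost(P,C)$.

It remains to reduce to $2^{O(kL)}$ fixed center sets. Choose a sufficiently large $K=2^{O(L)}$ that exceeds $\Delta^d$, $1/\epsilon$ and, on $\mathcal G$, the total absolute weight of $S$.

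If all centers are farther than $K^4$ from $[0,\Delta]^d$, then $f$ is constant on this cube up to a factor $1\pm O(K^{-3})$. Since $S$ has total weight $n$, its error is $O(\epsilon)\,cost(P,C)$.

Otherwise we drop the centers farther than $2K^4$, which serve no point of the cube, and round the rest to $K^{-8}\mathbb Z^d$. This changes the costs of $P$ and $S$ by $O(K^{-3})=O(\epsilon\,Opt)$, as $Opt=\Omega(1)$. A union bound over the rounded center sets finishes the proof. $\square$

### 3.3 Nonnegative weights

**LEMMA 3.8.** *From a $\lambda$-tree and the signed $O(\epsilon)$-coreset $S$, one can compute an $O(\epsilon)$-coreset with $O(kL(L/\epsilon)^d)$ points in time $(kL/\epsilon)^{O(k)}$.*

**Proof:** Let $T=\Theta(L/\epsilon)$ be a power of two. Divide each leaf of side $R$ into cells of side $\max(1,R/T)$, and let $V$ be the set of their corners. Move each point of $P$ to the lowest corner of its cell, and call the resulting weighted set $P'$. By (T1) and (T3), the $z$-th powers of the distances moved sum to $O(kL\lambda/T^z)=O(\epsilon^zOpt)$. By the triangle inequality in $\ell_z$, the set $P'$ is an $O(\epsilon)$-coreset. We do not know its weights, so we search for equally good ones.

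Let $K=2^{O(L)}$ be large. Exponential grids around the points of $V$ (cf. [11]) give a set $Z$ of $O(|V|L\epsilon^{-d})$ points such that every $c$ with $d(c,V)\le2K$ is within $\epsilon\,d(c,V)+1/K$ of $Z$.

We solve a linear program for nonnegative weights on $V$ with sum $n$. It requires that, for each center set contained in $Z$, the cost is within a factor $1\pm O(\epsilon)$ of the cost of $S$. The program is feasible because of $P'$, and $O(L)$ bits of precision suffice for its coefficients.

Let $C$ be any center set. If no center is within distance $K$ of $V$, the total weight determines the cost up to a factor $1\pm\epsilon$. Otherwise drop the centers farther than $2K$ and round the rest to $Z$. For any nonnegative weights on $V$ with sum $n$, this changes the $z$-th root of the cost by a factor $1\pm\epsilon$ and an additive term of at most $n/K\le\epsilon\,Opt^{1/z}$. We apply this to $P'$ and to our solution. They agree up to a factor $1\pm O(\epsilon)$ on the rounded centers, and hence also on $C$. $\square$

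Any offline construction can then be used to shrink the coreset. Rescaling $\epsilon$ by a constant, and noting that $s=\tilde O(\epsilon^{-\beta})$, we obtain our main upper bound.

**THEOREM 1.** *Let $d$ be constant and $\beta=\max\{2d/(d+3),\,2(d-1)/(d+1)\}$. There is a data structure for dynamic geometric data streams with $k\epsilon^{-\beta}L^{O(1)}$ bits and update time $\epsilon^{-\beta}L^{O(1)}$, where $L=\lceil\log(k\Delta/(\epsilon\delta))\rceil$. At any fixed time, with probability at least $1-\delta$, it yields for $k$-median*

- *a signed $\epsilon$-coreset, listed in time $\mathrm{poly}(k,L,1/\epsilon)$ within the same space, and*
- *an $\epsilon$-coreset with nonnegative weights, in time $(kL/\epsilon)^{O(k)}$.*

*With $\delta=1/(3m)$ it is correct after all $m$ operations simultaneously with probability at least $2/3$.* $\square$

## 4. $k$-MEANS CLUSTERING

For $z=2$ only Lemma 3.4 needs a new proof. Now the number of nearby centers does not matter, but the slope of $f$ grows with the distance to $C$.

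**Proof of Lemma 3.4 for $z=2$:** Put $\omega_W=1+d(W,C)/R$. By (T2) the parent $W'$ of $W$ contains $\Omega(\lambda/R^2)$ points. Each of them is at distance at least $d(W,C)-2\sqrt dR$ from $C$. Hence $\lambda\omega_W^2=O(\lambda+cost(P\cap W',C))$. Each parent is used $2^d$ times, so (a) follows from (T1).

On the closure of $W$ the distance to $C$ is $O(\omega_WR)$, which gives (b).

If $c$ is a center nearest to $v$, then
$$D_jf(v)\le|v+re_j-c|^2+|v-re_j-c|^2-2|v-c|^2=2r^2.$$
So Claim 3.3 gives $\|g^{W,r}\|_1=O(T^{d-1}r\,\omega_WR+T^dr^2)=O(\omega_WR^2T^{d-2})$, which is (c). $\square$

**THEOREM 2.** *Theorem 1 holds for $k$-means with the same bounds.* $\square$

## 5. A MATCHING LOWER BOUND

Consider a one-pass algorithm that, with probability $2/3$, provides $(1\pm\epsilon)$-estimates of $cost(P,C)$ for all center sets at the end of the stream. Let $\eta>0$ be a small constant and $\tau=\lceil1/\eta\rceil$. Taking the pointwise median of a constant number of copies reduces the failure probability to $\eta$. Let $\mu$ be the number of bits used by the resulting algorithm. Until Theorem 3, hidden constants do not depend on $\eta$.

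The hard stream has two parameters, an integer $N$ and a probability $\rho\in[1/N,1]$. Let $J=d+2$, $B=(\sqrt d+J)N$, and
$$\psi(t)=\sum_{a=0}^J(-1)^a\binom Ja|t-a|.$$
The function $\psi$ is nonzero and vanishes outside $[0,J]$.

Place $\kappa=\lfloor k/2\rfloor$ copies $\Gamma_1,\dots,\Gamma_\kappa$ of the grid $\{0,\dots,N-1\}^d$ along an axis, at spacing $10\tau N$. Within each copy we use local coordinates. We make three independent random choices.

- Every point $p$ of every copy gets a uniform sign $x_p$.
- Every point joins the *background* $Z$ independently with probability $\rho$.
- Every copy gets a uniform unit vector $\theta_j$ and a uniform $b_j\in[-B,B]$. Its *slab* is $\{p\in\Gamma_j:0\le\langle\theta_j,p\rangle-b_j\le J\}$.

Let $U$ be the union of the background and the slabs. Then $\mathbf E|U|=O(k\rho N^d)$. The stream first inserts all points with $x_p=1$, in a fixed order. Let $M$ be the memory contents at this moment. It then deletes the inserted points outside $U$, also in a fixed order.

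The *view* consists of $M$, the random bits of the algorithm, $Z$, all pairs $(\theta_j,b_j)$, and the signs outside $U$. The view determines the output of the algorithm.

For $p\in\Gamma_j$ put $F_j(p)=\psi(\langle\theta_j,p\rangle-b_j)$, and let $Y_j=\sum_{p\in\Gamma_j}F_j(p)x_p$. We show that a small memory says little about the numbers $Y_j$, while correct cost estimates predict them well.

**CLAIM 5.1.** *We always have $\|F_j\|_2=O(N^{(d-1)/2})$, and $\mathbf E\|F_j\|_2=\Omega(N^{(d-1)/2})$. For every fixed $\gamma\in\mathbb R^{\Gamma_j}$ we have $\mathbf E\langle F_j,\gamma\rangle^2=O(\|\gamma\|_2^2/N)$.*

**Proof:** Some coordinate of $\theta_j$ has absolute value at least $1/\sqrt d$. Each grid line in that direction meets the slab in $O(1)$ points, which gives the first bound. For every $p$ we have $\mathbf EF_j(p)^2=\frac1{2B}\int\psi^2$. So $\mathbf E\|F_j\|_2^2=\Omega(N^{d-1})$, and together with the first bound this gives the second.

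For the third bound let $\hat\gamma(w)=\sum_p\gamma_p\mathrm e^{i\langle w,p\rangle}$. The distribution $\psi''$ consists of point masses $2(-1)^a\binom Ja$ at $a=0,\dots,J$. Hence $|\hat\psi(\xi)|=2|1-\mathrm e^{i\xi}|^J/\xi^2$. We extend the range of $b_j$ to $\mathbb R$, apply Plancherel's theorem, and pass from polar to Cartesian coordinates:
$$\mathbf E\langle F_j,\gamma\rangle^2\le\frac{O(1)}N\,\mathbf E_\theta\int_{\mathbb R}|\hat\psi(\xi)|^2|\hat\gamma(\xi\theta)|^2\,d\xi=\frac{O(1)}N\int_{\mathbb R^d}\frac{|\hat\psi(|w|)|^2}{|w|^{d-1}}\,|\hat\gamma(w)|^2\,dw.$$
Since $J=d+2$, the fraction in the last integral is $O((1+|w|)^{-d-3})$. The integral of $|\hat\gamma|^2$ over any axis-parallel cube of side $2\pi$ is $(2\pi)^d\|\gamma\|_2^2$. Summing over a tiling by such cubes proves the claim. $\square$

**LEMMA 5.2.** $\displaystyle\sum_j\mathbf E\big[\mathbf E[Y_j\mid\text{view}]^2\big]=O\Big(\frac{\mu}{\rho N}\Big).$

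**Proof:** Fix the random bits of the algorithm, so that $M$ is a function of $x$. For a fixed set $A$ of points and $p\in A$, let $\gamma^A_p=\mathbf E[x_p\mid M,x_{\bar A}]$, where $x_{\bar A}$ denotes the signs outside $A$.

A sign with mean $\gamma$ has entropy at most $1-\gamma^2/2$ bits. Since the signs are independent, their mutual informations with $M$ satisfy
$$\sum_{p\in A}\mathbf E(\gamma_p^A)^2\le2\sum_{p\in A}I(x_p;M\mid x_{\bar A})\le2I(x_A;M\mid x_{\bar A})\le2\mu.$$

Now define the random vector $\gamma$ by $\gamma_p=\gamma_p^{Z\cup\{p\}}$. The set $Z\cup\{p\}$ is distributed like $Z$ conditioned on $p\in Z$. Hence
$$\rho\,\mathbf E\|\gamma\|_2^2=\mathbf E\sum_{p\in Z}(\gamma_p^Z)^2\le2\mu.$$

If $p$ lies in a slab, then $Z\cup\{p\}\subseteq U$. So, for fixed $Z$ and fixed slabs, $\gamma_p$ conditions on at least as much information as the view does. The tower property gives $\mathbf E[x_p\mid\text{view}]=\mathbf E[\gamma_p\mid\text{view}]$. Let $\gamma^{(j)}$ be the restriction of $\gamma$ to $\Gamma_j$. As $F_j$ is supported on the slab,
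$$\mathbf E[Y_j\mid\text{view}]=\mathbf E[\langle F_j,\gamma^{(j)}\rangle\mid\text{view}].$$

The vector $\gamma$ is a function of $x$ and $Z$, so it is independent of the pairs $(\theta_j,b_j)$. By Jensen's inequality and Claim 5.1, the sum in the lemma is at most $\sum_j\mathbf E\langle F_j,\gamma^{(j)}\rangle^2=O(\mathbf E\|\gamma\|_2^2/N)$. $\square$

Next we express $F_j$ through clustering costs. For $a\in\{0,\dots,J\}$ let $C_{j,a}$ consist of the two centers $(b_j+a\pm\tau N)\theta_j$, in the coordinates of copy $j$. For $p\in\Gamma_j$ put
$$F'_j(p)=-\frac1{z(\tau N)^{z-1}}\sum_{a=0}^J(-1)^a\binom Ja\,d(p,C_{j,a})^z.$$

**CLAIM 5.3.** $\|F_j'-F_j\|_2=O(\eta N^{(d-1)/2})$.

**Proof:** Let $t=\langle\theta_j,p\rangle-b_j-a$ and $h^2=|p|^2-\langle\theta_j,p\rangle^2\le dN^2$. For small $\eta$ we have $|t|\le\tau N/2$. Moreover $d(p,C_{j,a})^z=H(|t|)$, where $H(u)=(h^2+(\tau N-u)^2)^{z/2}$.

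Differentiation gives $H'(0)=-z(\tau N)^{z-1}(1-O(\tau^{-2}))$, and $|H''|\le2(\tau N)^{z-2}$ on $[0,\tau N/2]$. So the function $t\mapsto H(|t|)-H'(0)|t|$ has a $2(\tau N)^{z-2}$-Lipschitz derivative, and its $J$-th difference is $O((\tau N)^{z-2})$. Therefore
$$F_j'(p)=(1-O(\tau^{-2}))F_j(p)+O(1/(\tau N)).$$
The claim follows from Claim 5.1 and $|\Gamma_j|=N^d$. $\square$

**LEMMA 5.4.** *If $\eta$ is small enough and $\epsilon\rho N^{(d+3)/2}\le\eta/\tau$, then $\mu=\Omega(k\rho N^d)$.*

**Proof:** Suppose that the estimates are correct. Choose any $P'\subseteq U$ for which they are also correct, and let $x'$ be its sign vector on $U$. Put $\hat Y_j=\sum_{p\in U\cap\Gamma_j}F_j'(p)x_p'$. This is a function of the view, if we set $\hat Y_j=0$ when no such $P'$ exists.

For any $a_1,\dots,a_\kappa$, the center set $\bigcup_jC_{j,a_j}$ serves every point from its own copy, at distance at most $2\tau N$. Let $e_j(a)$ be the difference between the costs of $P'\cap\Gamma_j$ and $P\cap\Gamma_j$ for $C_{j,a}$. Then
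$$\Big|\sum_je_j(a_j)\Big|\le2\epsilon|U|(2\tau N)^z.$$
We choose all $a_j$ to maximize, and then all to minimize. This gives $\sum_j(\max_ae_j(a)-\min_ae_j(a))=O(\epsilon|U|(\tau N)^z)$. The coefficients $(-1)^a\binom Ja$ sum to zero, so
$$\sum_j|\hat Y_j-Y_j|\le\mathcal E:=O(\epsilon\tau N|U|)+\sum_j\Big|\sum_{p\in U\cap\Gamma_j}(F_j'-F_j)(p)\,x_p\Big|.$$
The signs are independent of $U$, $F_j$ and $F_j'$. By Claim 5.3 and the assumption on $\epsilon$, we get $\mathbf E\,\mathcal E=O(\eta kN^{(d-1)/2})$.

We always have $\mathrm{sign}(\hat Y_j)Y_j\ge|Y_j|-2|\hat Y_j-Y_j|$. By Lemma 2.3(a) and Claim 5.1, $\mathbf E|Y_j|=\Omega(N^{(d-1)/2})$ and $\mathbf EY_j^2=O(N^{d-1})$. By Cauchy–Schwarz, the event that the algorithm fails contributes $O(\sqrt\eta\,N^{(d-1)/2})$ to $\mathbf E|Y_j|$. For small $\eta$ we conclude that
$$\mathbf E\sum_j\mathrm{sign}(\hat Y_j)Y_j=\Omega(kN^{(d-1)/2}).$$

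The left side is at most $\sum_j\mathbf E\big|\mathbf E[Y_j\mid\text{view}]\big|$. By Cauchy–Schwarz and Lemma 5.2 this is $O(\sqrt{k\mu/(\rho N)})$. Hence $\mu=\Omega(k\rho N^d)$. $\square$

**THEOREM 3.** *For every constant $d$ there is a constant $c_0$ with the following property. Let $k\ge2$, $\epsilon\le1/c_0$ and $\Delta\ge c_0k/\sqrt\epsilon$. Suppose that a one-pass algorithm provides, with probability $2/3$, simultaneous $(1\pm\epsilon)$-estimates of the $k$-median costs of all center sets at the end of a dynamic geometric data stream. Then it uses $\Omega(k\epsilon^{-\beta})$ bits, even on streams of length $O(k/\epsilon^2)$. The same holds for $k$-means. In particular, it holds for algorithms that output an $\epsilon$-coreset, signed or not.*

**Proof:** We apply Lemma 5.4. For $d\le3$ take $\rho=1$ and $N=\Theta(\epsilon^{-2/(d+3)})$. This gives $\Omega(k\epsilon^{-2d/(d+3)})$ bits. For $d\ge4$ take $\rho=1/N$ and $N=\Theta(\epsilon^{-2/(d+1)})$. This gives $\Omega(k\epsilon^{-2(d-1)/(d+1)})$ bits.

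In both cases $N\le\epsilon^{-1/2}$, so the copies fit into the grid. The stream has at most $kN^d=O(k/\epsilon^2)$ operations. $\square$

## 6. CONCLUSIONS

In every constant dimension, the space needed for $k$-median and $k$-means coresets in dynamic streams is $k\epsilon^{-\beta}$ up to polylogarithmic factors. Up to dimension three the hard stream contains only insertions. From dimension four on, it deletes all but a small fraction of its points.

We have not optimized the logarithmic factors, and three further questions remain open. Can nonnegative weights be obtained from a sketch of this size in time polynomial in $k$? Can the update time be made polylogarithmic? Does less space suffice when only one nearly optimal center set is required? Theorem 3 does not cover that task.
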